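# Graph Neural Networks and the Power of Their Stopping Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph-size graph neural network (GSGNN) iterates one message-passing layer and stops after a number of iterations determined by the size of the input graph. GSGNNs are known to realise exactly the node classifiers that are invariant under bisimulation between graphs of equal size, but the known argument stores each classifier in a real-valued classifying function. In this paper, we ask how much of this power survives when the network is frozen and only the stopping function may be chosen. We prove that all of it does. A single network with sum aggregation, ReLU activation and integer weights realises every such classifier, computable or not, when it is stopped at the right time. On graphs with $n$ nodes and degree at most $\Delta\ge3$, its features have $O(\Delta\log(2n/\Delta))$ bits. This is optimal even among arbitrary real-valued GSGNNs designed for one classifier. On graphs of bounded degree that exclude a minor, such as bounded-degree planar graphs, a single network with 0/1 features suffices. Among classes closed under topological minors, these are exactly the ones on which finite precision gives the full power of GSGNNs.

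## Introduction

Graph neural networks (*GNNs*) classify nodes by letting neighbours exchange feature vectors (Scarselli et al. 2008). When the number of iterations is fixed, their limits are well understood. They distinguish no more than colour refinement (Morris et al. 2019; Xu et al. 2019), and the first-order classifiers they realise are those of graded modal logic (Barceló et al. 2020). Attention has since turned to GNNs whose number of iterations depends on the input; see Kuusisto and Lutz (2026) for a survey.

Pflueger, Tena Cucala, and Kostylev (2024) introduced one such model, the *graph-size GNN* (*GSGNN*). It consists of a layer, a classifying function, and a *stopping function*, which maps the number of nodes to the number of iterations. They proved that GSGNNs realise exactly the classifiers invariant under bisimulation between graphs of equal size. Their argument uses an injective real-valued layer and a classifying function that lists all the answers.

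Later work has examined more realistic networks. Ahvonen et al. (2024) showed that recurrent GNNs over floating-point numbers are strictly weaker than those over the reals. Bollen et al. (2025) realised the graded $\mu$-calculus by halting ReLU networks. Bravo, Kozachinskiy, and Rojas (2024) matched the discriminative power of colour refinement with a single real-valued architecture. The closest result to ours is by Rosenbluth and Grohe (2025). For every computable invariant function, they construct a recurrent ReLU network that receives the graph size as an input and has polynomial overhead in time and space.

Whenever these works realise a classifier, they store it in the network. As far as we know, nobody has asked what the stopping function can do alone. At first sight it can do little. The network sees neither this function nor the graph size, so each graph has just one run. We may only pick a moment at which to look, and this moment must be the same for all graphs with $n$ nodes.

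Our first contribution is a *universal* network: one sum-ReLU network with integer weights that realises every GSGNN classifier under a suitable stopping function (Theorem 3). Thus, one finite object can replace both the layer and the classifying function in the characterisation of GSGNNs. The stopping times can be doubly exponential, which we show to be unavoidable.

Our second contribution is a tight bound on the precision that GSGNNs need. The universal network uses $O(\Delta\log(2n/\Delta))$ bits per node, whatever the complexity of the classifier. This is $O(\log n)$ for bounded degree and $O(n)$ in general. We prove a matching lower bound that allows arbitrary layers tailored to the classifier (Theorem 2).

Our third contribution concerns constant precision. On every class of bounded degree that excludes a minor, one network with 0/1 features is universal (Theorem 4). So floating-point GSGNNs are as expressive as real-valued ones on these classes. For classes closed under topological minors, we prove that both conditions are necessary (Theorem 5).

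The idea is to make every graph oscillate with its own prime period, and then to choose the stopping time by Chinese remaindering. Encoding data in residues modulo cycle lengths goes back to Stockmeyer and Meyer (1973). The difficulty is that the oscillator must be built by anonymous nodes that do not know the graph size and, in Theorem 4, have constant memory. We adapt techniques from distributed computing, which we credit where they are used.

## GSGNNs and Bisimulation

In this section, we fix our notation and recall the characterisation of GSGNNs.

**Structures.** We fix a finite signature of unary and binary predicates, with at least one binary predicate $E$. Structures $\mathfrak A,\mathfrak B,\dots$ are finite, and the elements of their universes $A,B,\dots$ are called *nodes*. The *label* of a node is the set of unary predicates it satisfies. A *colour* is a binary predicate or its inverse, and $N^c(v)$ is the set of $c$-successors of $v$. The *neighbours* of $v$ form the set $N(v)=\bigcup_cN^c(v)$, and we write $N(X)=\bigcup_{v\in X}N(v)$. The *degree* of a structure is $\max_v|N(v)|$. Connectivity, distance and minors refer to the *Gaifman graph*, which joins distinct neighbours. Logarithms are binary.

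**Networks.** The initial feature $\lambda^0(v)\in\mathbb R^\delta$ is the 0/1 vector of the label of $v$, followed by a 1 and padded with zeros. A *layer* is a pair of functions $(\mathsf{Aggr},\mathsf{Comb})$, and it induces the features
$$\lambda^{t+1}(v)=\mathsf{Comb}\big(\lambda^t(v),\mathsf{Aggr}(\{\!\{(c,\lambda^t(u))\mid c\text{ a colour},\ u\in N^c(v)\}\!\})\big).$$
Pflueger et al. do not pad. This makes no difference for arbitrary functions, since vectors can be re-encoded in any positive dimension.

**Definition 1.** A *network* $\mathfrak N$ is a layer together with a function $\mathsf{Cls}:\mathbb R^\delta\to\{0,1\}$. We write $\mathfrak N^t(\mathfrak A)=\{v\in A\mid\mathsf{Cls}(\lambda^t(v))=1\}$. A *GSGNN* is a network with a *stopping function* $\mathsf{Iter}:\mathbb N\to\mathbb N$. It *realises* the classifier $\mathfrak A\mapsto\mathfrak N^{\mathsf{Iter}(|A|)}(\mathfrak A)$.

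A network is *simple* if $\mathsf{Aggr}$ sums the vectors $W_c\mathbf u$ over all messages $(c,\mathbf u)$ for integer matrices $W_c$, $\mathsf{Comb}$ is a feedforward ReLU network with integer weights, and $\mathsf{Cls}$ tests whether a fixed coordinate is positive.

**Bisimulation.** A relation $\rho\subseteq A\times B$ is a (graded two-way) *bisimulation* if, for every $(u,v)\in\rho$, the nodes $u,v$ have the same label and $\rho$ contains a bijection $N^c(u)\to N^c(v)$ for each colour $c$. A classifier $f$ is *gs-bisimulation-invariant*, or just *invariant*, if $u\in f(\mathfrak A)\Leftrightarrow v\in f(\mathfrak B)$ whenever $u,v$ are bisimilar and $|A|=|B|$.

**Theorem 1** (Pflueger, Tena Cucala, and Kostylev 2024, Lemma 1 and Theorem 4). *Under every layer, bisimilar nodes have equal features at all times. A classifier is realised by a GSGNN if and only if it is invariant.*

**Quotients.** Let $\mathfrak A$ be connected. We call its bisimilarity classes *blocks*, and $m$ always denotes their number. A partition is *equitable* if nodes in the same part have the same label and, for each $c$, equally many $c$-successors in each part. The blocks form the coarsest equitable partition.

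The *quotient* of $\mathfrak A$ consists of the blocks, their labels, and the numbers $d_c(B,B')=|N^c(v)\cap B'|$ for $v\in B$. If two structures have isomorphic quotients, then nodes in corresponding blocks are bisimilar.

The *quotient graph* joins two distinct blocks if they contain neighbours. In that case, every node of either block has a neighbour in the other. The quotient graph is connected, which gives the following fact.

> $(\ast)$ Consider functions $A\to\mathbb Z$ that are constant on blocks and differ by at most 1 on neighbours. Any two values of such a function differ by at most $m-1$. Up to an additive constant, there are at most $3^{m-1}$ such functions.

## Universal Networks

We now formalise our question, illustrate it with an example, and prove a lower bound against which our constructions can be measured.

**Definition 2.** A network $\mathfrak N$ is *universal* on a class $\mathcal C$ of structures if, for every invariant classifier $f$, there is a stopping function such that $\mathfrak N^{\mathsf{Iter}(|A|)}(\mathfrak A)=f(\mathfrak A)$ for all $\mathfrak A\in\mathcal C$.

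**Example 1.** Consider disjoint unions of directed cycles of prime lengths, with one marked node on each cycle. Let a network move a token around each cycle, starting at the mark, and accept a marked node when it holds the token. For any set $S$ of primes, put $\mathsf{Iter}(n)=\prod_{p\in S,\,p\le n}p$. Then exactly the marks on cycles with length in $S$ are accepted. So one finite-state network realises uncountably many classifiers.

In this example, the input supplies the primes. A universal network has to compute them, which takes memory.

**Definition 3.** The *precision* of a GSGNN on a class $\mathcal C$ is the logarithm of the number of distinct vectors $\lambda^t(v)$ with $\mathfrak A\in\mathcal C$, $v\in A$ and $t\le\mathsf{Iter}(|A|)$.

For $1\le\Delta\le n$, we abbreviate
$$\beta=\Delta\log(2n/\Delta).$$
This is concave in $\Delta$, so its values at $\Delta=1$ and $\Delta=n$ show that $\beta\ge\log 2n$.

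**Theorem 2.** *Let $\Delta=\Delta(n)$ satisfy $3\le\Delta\le n$ for $n\ge3$. There is an invariant classifier $f$ such that every GSGNN that agrees with $f$ on the $n$-node structures of degree at most $\Delta$ has precision $\Omega(\beta)$ on them.*

*Proof.* We first construct many pairwise non-bisimilar nodes. For $n\ge5$, let
$$k=\lfloor(n-1)/2\rfloor,\qquad d=\min(\Delta-2,\lfloor k/2\rfloor),\qquad g=\lfloor k/d\rfloor\ge2.$$
Take the unlabelled $E$-path $1\to2\to\dots\to n$. Fix $d$ disjoint groups of $g$ nodes among its first $k$ nodes, and $d$ such groups among its last $k$ nodes. From each early group to each late group, add an arbitrary perfect matching of $E$-edges.

This gives a family $\mathcal F_n$ of $(g!)^{d^2}$ structures of degree at most $\Delta$. We have $g!\ge g^{g/2}$, $dg\ge k/2$, $d=\Omega(\Delta)$ and $\log g=\Omega(\log(2n/\Delta))$. Hence
$$\log|\mathcal F_n|=\Omega(n\beta).$$

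In each member, the longest $E$-path leaving node $i$ has $n-i$ edges. So a bisimulation between two members can only relate equal numbers. If it relates 1 to 1, then it relates each $i$ to $i$, and the two members are equal. Thus, the nodes 1 of different members are not bisimilar.

Next, consider GSGNNs that use at most $s\ge2$ feature vectors on $\mathcal F_n$. Rename these vectors $1,\dots,s$, with 1 the initial one. The behaviour on $\mathcal F_n$ is then determined by three objects.

- The first is a table mapping a feature and two multisets of at most $n$ features to a feature, with unused entries filled arbitrarily. It has at most $s(s+1)^{2n}\le s^{4n+1}$ entries.
- The second is the set of accepted features.
- The third is the stopping time. A run of the table has at most $L=s^n$ configurations, so from time $L$ on it is periodic with a period dividing $L!$. The time can therefore be taken below $L+L!\le2^{L^2}$.

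Hence there are fewer than $2^{s^{5n}}$ behaviours.

Put $s=\lfloor|\mathcal F_n|^{1/(5n)}\rfloor$, which is $2^{\Omega(\beta)}$ and at least 2 for large $n$. There are fewer behaviours than subsets of $\mathcal F_n$. So some $S_n\subseteq\mathcal F_n$ is not, for any such GSGNN, the set of members whose node 1 is accepted. Let $f$ accept a node of an $n$-node structure if it is bisimilar to node 1 of a member of $S_n$. This classifier is invariant and requires more than $s$ vectors. ∎

## Networks and Programs

It is easier to describe algorithms when a central controller gives the same instruction to all nodes and can test whether a set is empty. In this section, we show that simple networks can simulate such algorithms with eventually periodic timing.

**Automata.** Suppose that each node has a state from a finite set and finitely many counters with values in $\mathbb N$. A *rule* has finitely many tests. Each test is a linear inequality, with integer coefficients, in the node's own counters and in the numbers of its $c$-successors in each state. From its state and the outcomes of the tests, a node determines its next state and changes each counter by $-1$, $0$ or $1$. Decrementing zero has no effect.

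An *automaton* consists of a rule, an initial state for each label, and a set of accepting states. Its counters start at zero, and all nodes apply the rule at every time step.

**Lemma 1.** *For every automaton, there is a simple network that accepts at time $t+1$ exactly the nodes that the automaton accepts at time $t$. Each feature coordinate is a bit or a counter value of the automaton.*

*Proof.* Reserve coordinates for the input, a one-hot code of the state, the counters, an acceptance bit, and one slot for each colour. Let $W_c$ copy the one-hot code to slot $c$. Then $\mathsf{Comb}$ receives all the numbers used in tests.

A test can be written as $e\ge1$ for an integer expression $e$, and its truth value is $\mathrm{ReLU}(e)-\mathrm{ReLU}(e-1)$. A Boolean function is a sum of mutually exclusive conjunctions, and a conjunction of literals $x_1,\dots,x_r$ is $\mathrm{ReLU}(x_1+\dots+x_r-r+1)$. So $\mathsf{Comb}$ can compute the next state, the acceptance bit, and bits $x^+,x^-$ with which it updates a counter $z$ to $\mathrm{ReLU}(z+x^+-x^-)$. It sets all other coordinates to zero. The first iteration is recognised by the 1 at the end of the input, and it only installs the initial state and its acceptance bit. ∎

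**Programs.** We next add the controller.

**Definition 4.** A *program* has finitely many *registers*, which hold sets of nodes, finitely many counters at each node, and finitely many *lines*. The state of a node consists of its label and its membership in the registers. Each line $q$ has a label-preserving rule and two successor lines $q^0,q^1$. A *step* applies the rule at all nodes, and then moves to $q^1$ if a designated *test register* is non-empty and to $q^0$ otherwise.

A program starts at a designated line, with empty registers and zero counters, and runs forever. We write $O_r$ for the content of its *output register* after $r$ steps.

Programs can perform Boolean operations, form sets such as $\{v\mid|N^c(v)\cap X|\ge z(v)\}$ for a register $X$ and a counter $z$, and branch on emptiness. Their registers are always unions of blocks. A counter bounded by a constant can be replaced by registers without changing the number of steps.

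The next proof uses the synchroniser of Awerbuch (1985) and heights stored modulo 3, as in Itkis and Levin (1994). Broadcasts from competing leaders, absence detection and restarts were used by Czerner et al. (2021). We give the whole construction, because we need to control its period.

**Lemma 2.** *For every program $\mathcal P$, there is an automaton $\mathcal M$ with the same counters and the following property. For every connected structure with $m$ blocks, there are integers $1\le a,b\le3^m$ and functions $r_v$ such that, for all nodes $u,v$ and all sufficiently large $t$:*

1. *$\mathcal M$ accepts $v$ at time $t$ if and only if $v\in O_{r_v(t)}$;*
2. *$|r_u(t)-r_v(t)|\le m$;*
3. *$r_v(t+a)=r_v(t)+b$.*

*If the counters of $\mathcal P$ never exceed $Z$ on this structure, then those of $\mathcal M$ never exceed $Z+m^2$.*

*Proof.* Prefix $\mathcal P$ with a line *start* that empties the registers and decrements the counters, repeating until all counters are zero. The program can then be restarted from any memory contents. Order the lines arbitrarily, and add a symbol $\bot$ below all of them.

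*Rounds.* Besides its part of the program's memory, each node $v$ has a *height* $h(v)$, initially 0, and a *proposal* $\ell(v)$, initially *start*. Its neighbours of smaller height are its *parents*, and those of larger height are its *children*. A node without parents is a *source*. Counting each node among its own descendants, every node is a descendant of a source. A round has three stages.

- **Down.** Node $v$ sets $q(v)$ to the maximum of $\ell(v)$ and the new values $q(u)$ of its parents.
- **Up.** Unless $q(v)=\bot$, node $v$ applies the rule of line $q(v)$, reading the states its neighbours had before this stage. In either case, it raises the flag *lost* if a neighbour has a larger $q$, the flag *clash* if a neighbour has a smaller $q$, and the flag *hit* if it now belongs to the test register. It sets $F(v)$ to the union of its own flags and the new sets $F(u)$ of its children.
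- **Move.** A source $v$ with $\ell(v)=\bot$ or $\mathit{lost}\in F(v)$ *rises*: it increments $h(v)$ and sets $\ell(v)=\bot$. Any other source proposes *start* if $\mathit{clash}\in F(v)$. Otherwise, it proposes $\ell(v)^1$ if $\mathit{hit}\in F(v)$, and $\ell(v)^0$ if not.

Only nodes without lower neighbours rise, so the heights of neighbours always differ by at most 1. Moreover, $\ell(v)\ne\bot$ exactly when $h(v)=0$.

*Implementation.* Let $s_v(t)$ be the number of stages that $v$ has completed at time $t$. The state of $v$ in $\mathcal M$ contains $s_v\bmod3$ and its data after each of its last two stages, without the counters and with the height reduced modulo 3. The state is accepting if the latest data put $v$ in the output register.

A node that has completed $s$ stages performs the next one as soon as two conditions hold:

- all its neighbours have completed at least $s$ stages;
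- its parents, for a down stage, or its children, for an up stage, have completed $s+1$ stages.

The stage numbers of neighbours therefore differ by at most 1. So residues modulo 3 suffice to compare both stage numbers and heights, and each neighbour still displays the data that the stage needs. Every count used by a rule of $\mathcal P$ is a sum of counts of states of $\mathcal M$. Hence $\mathcal M$ is an automaton, and it computes the rounds described above.

Among the nodes with least $s_v$, some node can always advance: a lowest one in a down stage, a highest one in an up stage, and any one in a move stage. Thus, all $s_v(t)$ tend to infinity. By Lemma 1 and Theorem 1, nodes in one block have the same history, so heights and stage numbers are constant on blocks.

*Correctness.* Call a round *unanimous* if $q$ is constant in it. We analyse a round assuming that some node has height 0, and show that this remains true.

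In a unanimous round, all nodes execute the same line $q$, and no node rises. If the test register is then empty, all sources propose $q^0$. Otherwise, at least one proposes $q^1$. So if the next round is also unanimous, it executes the correct next line.

In any other round, let $q^*\ne\bot$ be the maximum of $q$. By connectivity, there are neighbours $u,u'$ with $q(u)=q^*>q(u')$. Following parents with value $q^*$ leads from $u$ to a source $v$ with proposal $q^*$. All descendants of $v$ have value $q^*$, so $F(v)$ contains *clash* but not *lost*. Thus, $v$ keeps height 0 and proposes *start*. If the next round is unanimous, it therefore executes *start*. Meanwhile, $u'$ raises *lost*, so some source rises, and its whole block rises with it.

By $(\ast)$, heights stay below $m$. Hence fewer than $m^2$ rounds are not unanimous. Every maximal sequence of unanimous rounds executes the program correctly from *start*, and the last such sequence is infinite. Each of the other rounds increases a counter by at most 1, which gives the bound $Z+m^2$.

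*Timing.* Let $r_0$ be the number of rounds up to and including the last execution of *start*. Define $r_v(t)=\lfloor(s_v(t)+1)/3\rfloor-r_0$; the first term counts the up stages completed by $v$. Then item 1 holds, and item 2 follows from $(\ast)$.

Once the heights have stopped changing, the vector $(s_v(t+1))_v$ is a function of $(s_v(t))_v$. This function commutes with adding 3 to every coordinate. By $(\ast)$, there are at most $3^m$ such vectors up to this shift. Hence there are $1\le a\le3^m$ and $b$ such that $s_v(t+a)=s_v(t)+3b$ for all $v$ and all large $t$. We have $b\ge1$ because $s_v$ is unbounded, and $3b\le a$ because $s_v$ grows by at most 1 at a time. This proves item 3. ∎

We call the simple network obtained from Lemmas 2 and 1 the *network of* $\mathcal P$.

## Universal Networks and Prime Periods

In this section, we reduce universality to the task of writing down the quotient, and then carry out this task on all structures.

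A *scalar* is a counter with the same value at all nodes. A program can do integer arithmetic on scalars in the manner of a counter machine (Minsky 1967), with intermediate values polynomial in the operands and the result.

**Definition 5.** A *listing routine* stores data that fix an order $B_1,\dots,B_m$ of the blocks. It comes with subroutines for *pointers*, which are registers holding a single block. These place a pointer on $B_1$, move it to the next or previous block, and recognise the ends of the list. A call takes $O(m)$ steps, and the exact number depends only on the stored data and the position of the pointer.

Once the blocks are listed, they can serve as a tape. Suppose that a Turing machine uses $O(\kappa m)$ cells, where $\kappa$ is held in a scalar. Block $B_i$ stores the $i$-th segment of $O(\kappa)$ cells as a number in a counter. The program copies this number to a scalar by counting up until the two are equal. It simulates the machine until the head leaves the segment, copies the segment back, and moves the pointer. Apart from the pointer, this needs only counters bounded by $2^{O(\kappa)}$.

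**Lemma 3.** *For every listing routine, there is a constant $\gamma\ge4$ with the following property. Let $\mathcal C$ be a class of structures. Suppose that, on every component of a member of $\mathcal C$, a program*

1. *lists the blocks using this routine;*
2. *computes a scalar $R=2^\kappa\ge\gamma$;*
3. *stores $\kappa$ bits in each block, forming a word $W$ of length $\kappa m$.*

*Suppose also that components with the same word have isomorphic quotients. Then the program can be continued so that its network is universal on $\mathcal C$. Apart from pointers, the continuation needs only counters bounded by $R^{O(1)}$.*

*Proof.* We compute a prime, count modulo this prime, and then choose the stopping time.

*The prime.* Let $J$ be the number with binary expansion $1W0^{\kappa m}$, and let $p$ be the $J$-th prime. Different words give different primes. The standard bounds $J<p\le J^2$ give
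$$R^{2m}<p<4R^{4m}\le R^{5m}.$$
Trial division computes $p$ in space $O(\kappa m)$, so the program can compute it on its tape. Number the base-$R$ digits of $p$ from 1 to $5m$, starting with the least significant. The program stores digits $i,m+i,\dots,4m+i$ in five counters of $B_i$.

*The clock.* The program keeps a number $y$, initially 0, in the same format. It repeats the following *pass* forever.

1. Add 1 to $y$, propagating the carry through five full sweeps of the blocks. A digit that reaches $R$ is reset to 0.
2. If all digits of $y$ equal those of $p$, reset all of them.
3. Set the output register to the union of the blocks $B_i$ for which digit $m+i$ of $y$ is non-zero.

Each reset is a loop of $R$ decrements, which is run idly when no reset is due. Shorter branches are padded with idle lines, and pointers and loop counters are returned to their starting values. So all passes take the same number $w$ of steps, and
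$$m\le w\le\gamma m^2R$$
for a constant $\gamma\ge4$ that depends only on the listing routine. This is the constant in the statement. Since $R\ge\gamma$, we have $p>R^{2m}\ge\gamma R\cdot16^{m-1}$. Hence
$$p>w\quad\text{and}\quad p>3^m.\tag{1}$$

Let $T$ be a union of blocks. Let $y_T$ have digit $m+i$ equal to 1 for each $B_i\subseteq T$, and all other digits equal to 0. The numbers $y_T,\dots,y_T+3$ are below $p$, and all of them produce the output $T$. Pass number $e$ ends with $y=e\bmod p$. Call a pass *good for* $T$ if its number is $y_T+2$ modulo $p$. The output register equals $T$ throughout a good pass and throughout the passes immediately before and after it.

Now consider the automaton of Lemma 2, and fix a node $v$. Since $w\ge m$, items 1 and 2 of that lemma give the following for all large $t$.

> $(\ast\ast)$ If step $r_v(t)$ lies in a pass that is good for $T$, then the automaton accepts exactly $T$ at time $t$.

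*The stopping time.* Let $\mathfrak A_1,\dots,\mathfrak A_k$ be components with pairwise non-isomorphic quotients, and let $T_i$ be a union of blocks of $\mathfrak A_i$. We find one time at which the automaton accepts exactly $T_i$ on $\mathfrak A_i$ for every $i$.

Write $p_i,w_i,a_i,b_i$ for the numbers belonging to $\mathfrak A_i$, and order the components so that $p_1<\dots<p_k$. Choose $t_0$ so that, from time $t_0$ on, all nodes have reached the clock and Lemma 2 and $(\ast\ast)$ apply to all these components. Put $D_0=1$. For $i=1,\dots,k$, we construct $t_i\ge t_0$ and $D_i\ge1$ such that

- no prime factor of $D_i$ exceeds $p_i$;
- all times $t_i+jD_i$ with $j\ge0$ give the required sets on $\mathfrak A_1,\dots,\mathfrak A_i$.

Let $D=D_{i-1}a_iw_i$, and fix a node $v$ of $\mathfrak A_i$. By item 3 of Lemma 2, adding $D$ to the time advances $r_v$ by exactly $D_{i-1}b_i$ passes. This number is coprime to $p_i$, by (1) and the induction hypothesis. So, for some $j\ge0$, the time $t_i=t_{i-1}+jD$ puts $r_v$ in a pass that is good for $T_i$.

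Set $D_i=Dp_i$. Adding $D_i$ to the time preserves the pass number modulo $p_i$. The earlier components are unaffected, because $D_{i-1}$ divides $D$. By (1), no prime factor of $D_i$ exceeds $p_i$. This completes the induction, and $t_k$ is the required time.

Finally, let $f$ be invariant, and fix $n$. For each isomorphism type of quotient that occurs among components of $n$-node members of $\mathcal C$, choose one such component $\mathfrak A_i$ of one such member $\mathfrak D_i$. By invariance, $T_i=f(\mathfrak D_i)\cap A_i$ is a union of blocks. Define $\mathsf{Iter}(n)=t_k+1$ for these data. Every node of an $n$-node member of $\mathcal C$ is bisimilar to a node of some $\mathfrak A_i$. The two nodes get the same answer from the network, by Theorem 1, and from $f$, by invariance. So the network with this stopping function realises $f$ on $\mathcal C$. ∎

We can now prove our first main result. A set $Y$ *splits* a set $X$ if $\emptyset\ne X\cap Y\ne X$.

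**Theorem 3.** *There is a simple network that is universal on the class of all structures. For $1\le\Delta\le n$, its feature coordinates on $n$-node structures of degree at most $\Delta$ are, at all times, integers of $O(\Delta\log(2n/\Delta))$ bits.*

*Proof.* The listing routine is colour refinement. A counter gives each node a *name* between 1 and a scalar $k$, initially 1. Let $C_i$ be the set of nodes named $i$. The program looks for a class $C_i$ that is split by a unary predicate or by a set
$$\{v\mid|N^c(v)\cap C_j|\ge e\},$$
trying $e=1,2,\dots$ until this set is empty. If it finds a split, it increments $k$ and raises the names in the intersection to $k$.

When no split remains, the partition is equitable. Its classes are unions of blocks, so they are the blocks. A pointer is implemented by a scalar $i$ and a register holding $C_i$. No counter exceeds $n+1$.

Let $\langle x\rangle$ be the self-delimiting code of a positive integer $x$ with $2\lfloor\log x\rfloor+1$ bits (Elias 1975). The word $W$ starts with $\langle m\rangle$. For each block $B_i$, it continues with the label of $B_i$ and one list for each colour $c$. This list is $j_1\le\dots\le j_d$, where each index $j$ occurs $d_c(B_i,B_j)$ times, and it is written as
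$$\langle d+1\rangle\langle j_1+1\rangle\langle j_2-j_1+1\rangle\cdots\langle j_d-j_{d-1}+1\rangle.$$
The word determines the quotient, even after padding with zeros.

We have $d\le\Delta$, and the gaps sum to at most $n$. By concavity of the logarithm, a non-empty list takes $O(d\log(2+n/d))$ bits. This expression increases with $d$, so it is $O(\beta)$. Hence the word has length $O(m\beta)$.

The program reads $d_c(B_i,B_j)$ by raising a threshold, so it can generate the word bit by bit with scalars bounded by $n^{O(1)}$. It does so once to find the length. It then takes the least $\kappa$ such that $2^\kappa\ge\gamma$ and the word fits into $\kappa m$ bits. Finally, it generates the word again and stores it, padded with zeros.

Lemma 3 now gives a universal network. Since $\kappa=O(\beta)$ and $\beta\ge\log2n$, all counters are bounded by $2^{O(\beta)}$, including the extra $m^2$ from Lemma 2. ∎

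By Theorem 2, freezing the network costs only a constant factor in worst-case precision. It does cost time.

**Corollary 1.** *For the network of Theorem 3, the stopping function can be chosen to be at most $2^{2^{O(n^2)}}$, and to be computable whenever the classifier is. For every network that is universal on all structures, some invariant classifier requires stopping times of at least $2^{2^{\Omega(n^2)}}$.*

*Proof.* Take the least time that works for all $n$-node structures. If the classifier is computable, this time can be found by search. Each run has at most $L=2^{O(n^2)}$ configurations, so the time is below $L+L!$.

For the lower bound, take $\mathcal F_n$ from Theorem 2 with $\Delta=n$. Its $2^{|\mathcal F_n|}$ subsets require pairwise different times. For each $n$, choose a subset whose least time is largest, and define the classifier as in that proof. ∎

## Universal Networks and Finite Precision

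Theorem 2 excludes constant precision already for degree 3. In this section, we show that forbidding a minor removes this obstacle. To apply Lemma 3 without counters, we need a listing routine that does not use names, and a description of the quotient with $O(m)$ bits.

Distance-two colourings and spanning trees are a known way of organising a bounded-degree network into a tape (Angluin et al. 2005). Here they must be built on the blocks, while the blocks are still being discovered.

**Lemma 4.** *For every $\Delta$, there is a listing routine without counters for connected structures of degree at most $\Delta$. It also gives each block a* tag *in $\{1,\dots,\Delta^2+1\}$, so that distinct blocks at distance at most 2 in the quotient graph have different tags.*

*Proof.* The *probes* of a set $Y$ are the following finitely many sets:

- the unary predicates;
- the sets $\{v\mid|N^c(v)\cap Y|\ge e\}$, for each colour $c$ and $1\le e\le\Delta$;
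- the set of nodes at distance at most 2 from $Y$.

A list $C_1,\dots,C_k$ of disjoint non-empty sets, called *cells*, is *stable* if no probe of a cell splits a cell. In a stable list, $N(C_i)$ splits no cell either, because it is a union of probes.

Call two cells *close* if their distance is at most 2. In a stable list, if $D$ is close to $C$, then every node of $C$ is within distance 2 of $D$. So at most $\Delta^2$ other cells are close to $C$. Similarly, if $D$ and $D'$ both meet $N(C)$, then every node of $C$ has neighbours in both, so $D$ and $D'$ are close.

*Representation.* We keep a stable list as the preorder of an ordered rooted tree in which every non-root cell meets the neighbourhood of its parent. The nodes of a cell store three bounded numbers: its tag, the tag of its parent, and its rank among its siblings. The root has parent tag 0, and distinct close cells have different tags.

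For a cell $C$, the nodes of $N(C)$ with a given tag therefore form one cell or the empty set. The program reads the three numbers of $C$ by emptiness tests, and so it can find the parent of $C$. The $j$-th child of $C$ consists of the nodes of $N(C)$ that have rank $j$ and whose parent tag is the tag of $C$. Indeed, if $D$ is a cell of such nodes, then $C$ and the parent of $D$ both meet $N(D)$ and have the same tag, so they coincide.

Each move in the tree thus takes $O(1)$ steps. Moving to the next or previous cell in preorder takes $O(k)$ steps.

*Construction.* Define the *frontier* of the empty list to be $A$. For a non-empty list that does not cover $A$, let $C_j$ be the last cell with a neighbour outside all cells; it exists by connectivity. The frontier is then $N(C_j)\setminus(C_1\cup\dots\cup C_k)$.

The program keeps a stable list in which each cell is contained in the frontier of the preceding cells. It also keeps a non-empty *candidate* $X$ contained in the current frontier. Starting from the empty list and $X=A$, it repeatedly performs the first applicable action.

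1. If a probe $Y$ of $X$ or of a cell splits $X$, replace $X$ by $X\cap Y$.
2. If a probe $Y$ of $X$ splits a cell $C_i$, replace $X$ by $C_i\cap Y$ and erase $C_i,\dots,C_k$.
3. Otherwise, append $X$ as the last child of the cell $C_j$ that defines the frontier, or as the root if the list is empty. Give it the least tag not used by a close cell. Stop if the cells cover $A$, and otherwise let $X$ be the new frontier.

Each action can be carried out by traversing the list with a fixed number of registers. Action 2 keeps a prefix of the list, which preserves the invariants. In action 3, the extended list is stable because the first two actions do not apply, and hence a free tag exists.

Action 3 also preserves the preorder. As in depth-first search, induction along the list shows that every cell with an uncovered neighbour lies on the path from the root to the last cell. So $C_j$ lies on this path, and its new last child comes last in preorder.

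Consider the sequence $(|C_1|,\dots,|C_k|,|X|)$, padded with $\infty$ to length $|A|$. Every action that does not stop decreases it lexicographically, so the routine terminates. The final cells form an equitable partition, and they are unions of blocks. So they are the blocks. Finally, blocks at distance at most 2 in the quotient graph are close, which gives the claim about tags. ∎

For the description of the quotient, we use two results from graph theory.

- For every graph $H$, there is $d$ such that every graph of minimum degree at least $d$ has $H$ as a minor (Mader 1967).
- For every graph $H$, there is $k$ such that every graph without $H$ as a minor has a *$k$-queue layout* (Dujmović et al. 2020). This is a vertex order together with a partition of the edges into $k$ *queues*, none of which contains edges $xx'$ and $yy'$ with $x<y<y'<x'$.

We present a tagged quotient as an $m\times m$ table whose entry $(i,j)$ contains the label and tag of $B_i$ and the numbers $d_c(B_i,B_j)$.

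**Lemma 5.** *For every $\Delta$ and $H$, there are a constant $K$ and a Turing machine with the following property. Its read-only input is the table of a connected structure of degree at most $\Delta$ without $H$ as a minor, tagged as in Lemma 4. In space $O(m)$, it computes a word of $Km$ bits that determines the quotient up to isomorphism.*

*Proof.* We first show that the quotient graph $Q$ excludes a fixed minor, by an argument familiar from planar emulators (Fellows 1985). Take $d$ from Mader's theorem, and suppose that $Q$ has a complete minor with $d+1$ branch sets. Let $U_i$ be the union of the blocks in the $i$-th branch set.

A path in $Q$ lifts to a path from any node of its first block. So each component of the subgraph induced by $U_i$ meets every block in $U_i$. It is therefore adjacent to a component of $U_j$ for each $j\ne i$. Contracting all these components and deleting the other nodes gives a minor of minimum degree at least $d$. This minor contains $H$ as a minor, a contradiction.

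Hence $Q$ has a $k$-queue layout for a constant $k$. Let the *record* of a block contain:

- its label and tag;
- for each colour $c$ and each tag, the number of $c$-successors with that tag of any of its nodes;
- for each queue, the numbers of edges that have the block as their left and as their right endpoint.

All these counts are at most $\Delta$, so a record fits into a constant number $K$ of bits.

The records, listed in the layout order, determine $Q$. Indeed, if the edges of a queue are sorted lexicographically, then their right endpoints are also sorted. So the $i$-th left endpoint is joined to the $i$-th right endpoint, counting with multiplicity.

In this way, every well-formed string of $m$ records describes a graph on the positions $1,\dots,m$, and adjacency in it is decidable in space $O(\log m)$. Call the string *correct* if there is an isomorphism from $Q$ to this graph under which labels, tags and successor counts agree with the records. We have seen that a correct string exists. Every correct string determines the quotient, because a block and its neighbours have pairwise different tags.

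The machine tries all strings of $m$ records and returns the first correct one. To test a string, it considers each position $x$ and the pairs of a block and a position that are reachable from $(B_1,x)$. Here a move takes both coordinates to neighbours with equal tags. Since $Q$ is connected and the neighbours of a block have different tags, the string is correct exactly when, for some $x$, these pairs form an isomorphism of the required kind. Reachability among $m^2$ pairs is decidable in space $O(\log^2m)$ (Savitch 1970). So the whole search takes space $O(m)$. ∎

These two lemmas give our second main result.

**Theorem 4.** *For every $\Delta$ and every graph $H$, there is a simple network with 0/1 features that is universal on the structures of degree at most $\Delta$ without $H$ as a minor.*

*Proof.* The program lists the blocks by Lemma 4 and simulates the machine of Lemma 5. Two pointers serve as the input head, and a table entry is read with a constant number of emptiness tests. The work tape takes a constant number of bits per block.

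Let $\kappa=\max(K,\lceil\log\gamma\rceil)$. The program stores one record in each block, padded to $\kappa$ bits, and continues as in Lemma 3. Since $R=2^\kappa$ is a constant, all counters are bounded by a constant. We replace them by registers before applying Lemma 2; this changes neither the outputs nor the numbers of steps. The resulting automaton has no counters, so the network of Lemma 1 has 0/1 features. ∎

On structures of degree at most $\Delta$, every value computed inside this network is an integer of bounded size. A fixed floating-point format therefore evaluates it exactly.

We conclude by showing that the hypotheses of Theorem 4 are the right ones. Recall that $H$ is a *topological minor* of $G$ if a subdivision of $H$ is a subgraph of $G$.

**Theorem 5.** *Let $\mathcal G$ be a class of graphs closed under topological minors, and let $\mathcal C$ be the class of structures whose Gaifman graphs lie in $\mathcal G$. The following are equivalent:*

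1. *$\mathcal G$ has bounded degree and excludes some graph as a minor;*
2. *some simple network with 0/1 features is universal on $\mathcal C$;*
3. *every invariant classifier is realised on $\mathcal C$ by some GSGNN of finite precision on $\mathcal C$.*

*Proof.* Item 1 implies item 2 by Theorem 4, and item 2 clearly implies item 3. Suppose that item 1 fails.

First assume that $\mathcal G$ excludes no minor. A minor of maximum degree at most 3 is also a topological minor (Diestel 2017, Section 1.7). So $\mathcal G$ contains all graphs of degree at most 3. Theorem 2 with $\Delta=3$ gives a classifier that requires precision $\Omega(\log n)$, and item 3 fails.

Now assume that $\mathcal G$ has unbounded degree. Then it contains every star together with any number of isolated vertices. View these as unlabelled structures with $E$-edges from the centre to the leaves. Let $f$ accept $v$ when $|N^E(v)|=|A|-1$. This classifier is invariant.

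Suppose that a GSGNN realises $f$ on $\mathcal C$ using a finite set $S$ of features. On a star with $k$ leaves, the layer acts on the pair formed by the centre's feature and the common feature of the leaves. This gives a partial map $S^2\to S^2$ that depends only on $k$. Some $1\le k<k'$ give the same map. Compare the star with $k'$ leaves to the star with $k$ leaves and $k'-k$ isolated nodes. They have the same size, and their centres have equal features up to the stopping time. But $f$ accepts only the first centre, a contradiction. ∎

## Conclusion

We have shown that the whole expressive power of GSGNNs can be placed in the stopping function. One integer-weight network realises all invariant classifiers with optimal worst-case precision, and one finite-state network does so on each bounded-degree class that excludes a minor. Restricting GSGNNs to integer-weight ReLU layers therefore does not restrict their expressive power, unless the stopping function is restricted as well. These are results about expressivity: by Corollary 1, universal networks cannot always stop early. It remains open which classifiers finite-precision GSGNNs realise with polynomially bounded stopping functions, and what precision is needed on planar graphs of unbounded degree.
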